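# Exact regularity-free rates of online gradient descent for functional data learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel-based online gradient descent can predict at a polynomial rate in the functional linear model with no regularity of the slope, provided that a power of the kernel operator dominates a power of the covariance operator. We determine how far this result extends for bounded deterministic step-sizes. Under the usual fourth-moment condition, and for $0<\alpha<1$, the finite-horizon rate $n^{-\alpha}$ is attainable for every square integrable slope if and only if the kernel and the covariance satisfy an interpolation inequality. We then compute the critical exponent for stationary kernels and covariances on an interval whose spectral densities are positive and decay at finite exponential rates. It is a harmonic measure, given by a ratio of elliptic integrals, and its limit on long intervals involves an arcsine law. Whenever the two decay rates differ, this exponent differs from its periodic counterpart and is strictly larger than what operator domination can certify. For such covariances, a polynomial rate persists even for kernels supported on an arbitrarily short central subinterval.

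**Keywords:** Learning theory, online learning, functional linear model, lower bound, harmonic measure

## 1 Introduction

Let $\mathcal T$ be a compact subset of a Euclidean space, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$. We consider the regression model

$$Y=\langle\beta^*,X\rangle+\varepsilon \tag{1}$$

with an unknown slope $\beta^*\in L^2(\mathcal T)$. The random function $X$ is centered and has a continuous covariance function $C$. The noise $\varepsilon$ is centered, independent of $X$, and of variance $\sigma^2<\infty$.

For a Mercer kernel $K$ on $\mathcal T$, let $L_K$ be its integral operator, which is positive semi-definite and of trace class. Given independent copies $(X_k,Y_k)$ of $(X,Y)$, online gradient descent computes

$$\beta_1=0,\qquad \beta_{k+1}=\beta_k-\gamma_k\big(\langle\beta_k,X_k\rangle-Y_k\big)L_KX_k. \tag{2}$$

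All step-sizes $\gamma_k\ge0$ in this paper are deterministic. The predictor $\hat\eta_{n+1}=\langle\beta_{n+1},\cdot\rangle$ has excess risk $\mathcal E(\hat\eta_{n+1})=\|L_C^{1/2}(\beta_{n+1}-\beta^*)\|^2$. Put $\mathscr L=L_C^{1/2}L_KL_C^{1/2}$.

Chen, Tang, Fan and Guo [3] analyzed (2) under two assumptions.

**(A1)** $L_C^{1/2}\beta^*$ lies in the range of $\mathscr L^\theta$, where $\theta>0$.

**(A2)** For some $c\ge1$ and all $f\in L^2(\mathcal T)$, $\mathbb E\langle f,X\rangle^4\le c\,(\mathbb E\langle f,X\rangle^2)^2$.

They obtained the finite-horizon rate $O(n^{-2\theta/(2\theta+1)}\log n)$. They also observed that (A1) may cost nothing. Suppose that

$$L_K^\omega\succeq\delta L_C^\nu\quad\text{for some }\delta,\omega,\nu>0, \tag{3}$$

and that $\omega+\nu\ge1$. Then every $\beta^*\in L^2(\mathcal T)$ satisfies (A1) with $2\theta=\omega/(\omega+\nu)$ [3, Theorem 3 and Remark 2]. We call a rate *regularity-free* if it holds for every $\beta^*\in L^2(\mathcal T)$.

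Guo, Guo and Shi [9] removed the logarithm under a capacity condition, and they also use (3) to obtain regularity-free rates. A regularized iteration is studied in [11]. For least squares in a Hilbert space, the faster rate $n^{-2\theta}$ is known when the source exponent is small relative to an assumed eigenvalue decay; see [5] for averaged iterates and [10] for the last iterate. These works take the source exponent as given. In the functional model it depends on the alignment of $K$ and $C$, whose importance was stressed in [2]. To our knowledge, it has not been determined whether (3) is necessary, or whether it gives the right exponent when $L_K$ and $L_C$ do not commute.

We show that both answers are negative, and we identify what replaces (3). Let $\mathcal H_C=L_C^{1/2}(L^2(\mathcal T))$, with $\|f\|_C=\min\{\|g\|:f=L_C^{1/2}g\}$. For $0<\alpha<1$, consider the following condition.

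**(H$_\alpha$)** There is $M<\infty$ such that $\|f\|\le M\|f\|_C^{1-\alpha}\|L_K^{1/2}f\|^\alpha$ for all $f\in\mathcal H_C$.

Let $\alpha(K,C)$ be the supremum of the admissible $\alpha$, or zero if there is none. Under (A2), this number is the best regularity-free exponent of (2) with bounded step-sizes. Our main contribution is its exact computation for a family of analytic kernels and covariances that includes the inverse multiquadrics.

## 2 Main Results

The first two theorems hold for arbitrary $K$ and $C$. The step-sizes in Theorem 1 use the horizon $n$, but not $\alpha$ or $M$.

**Theorem 1.** *Assume (A2) and (H$_\alpha$) with $0<\alpha<1$. Fix $\gamma_0>0$ with $2c\gamma_0\operatorname{Tr}\mathscr L\le1$, and run (2) with*

$$\gamma_k=\gamma_0\exp\Big(-\frac{n}{n+1-k}\Big),\qquad 1\le k\le n.$$

*Then for all $\beta^*\in L^2(\mathcal T)$ and $n\ge1$,*

$$\mathbb E[\mathcal E(\hat\eta_{n+1})]\le C_1(\|\beta^*\|^2+\sigma^2)\,n^{-\alpha},$$

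*where $C_1$ does not depend on $n$, $\beta^*$ or $\sigma$.*

**Theorem 2.** *Let $0<\alpha<1$ and suppose that (H$_\alpha$) fails. Then there is $\beta^*\in L^2(\mathcal T)$ such that for every $0<\bar\gamma<\infty$,*

$$\limsup_{n\to\infty}\ n^\alpha\inf_{\gamma_1,\dots,\gamma_n\in[0,\bar\gamma]}\mathbb E[\mathcal E(\hat\eta_{n+1})]=\infty.$$

**Remark 1.** By Theorem 6 below, (3) implies (H$_\alpha$) with $\alpha=\omega/(\omega+\nu)$, even when $\omega+\nu<1$. So Theorem 1 raises the finite-horizon regularity-free exponent of [3, 9] from $\alpha/(1+\alpha)$ to $\alpha$, with no further assumption. The stochastic part of its proof is standard; compare [5, 10]. The additional observation is that (H$_\alpha$) supplies the required capacity bound, because $L_K$ has finite trace.

We turn to the value of $\alpha(K,C)$. A function $k(x)=\int_{\mathbb R}e^{ix\xi}\rho(\xi)\,d\xi$ is said to have *width* $a\in(0,\infty)$ if $\rho$ is even, integrable, bounded below by a positive constant on each compact set, and

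$$\lim_{|\xi|\to\infty}|\xi|^{-1}\log\rho(\xi)=-2a.$$

Examples are $(1+x^2/(4a^2))^{-r}$ with $r>0$, and $\operatorname{sech}(\pi x/(4a))$.

**(A3)** $\mathcal T=[-L,L]$ with $L\ge1$, and

$$K(s,t)=q(s)q(t)k_1(s-t),\qquad C(s,t)=k_2(s-t),$$

where $k_1$ has width $a$ and $k_2$ has width $b$. Here $q=1$ if $L=1$, and $q(s)=\max\{1-s^2,0\}$ if $L>1$.

For $L=1$ both kernels are stationary, and any interval reduces to this case by scaling. For $L>1$ the algorithm uses $X$ only on $[-1,1]$.

Let $J(w)=(w+w^{-1})/2$, and define two disjoint continua in the Riemann sphere,

$$E_a=\{0\}\cup\{w:0<|w|<1,\ |\operatorname{Im}J(w)|\ge a\},\qquad E_b^{-1}=\{1/w:w\in E_b\}.$$

Their complement $A(a,b)$ is a ring domain containing the unit circle. Let $u_{a,b}$ be the continuous function on the sphere that equals $1$ on $E_a$, equals $0$ on $E_b^{-1}$, and is harmonic in $A(a,b)$. Set

$$\alpha_0=\min\{u_{a,b}(w):|w|\ge1,\ J(w)\in\mathcal T\}\in(0,1). \tag{4}$$

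**Theorem 3.** *Under (A3), $\alpha(K,C)=\alpha_0$. If (A2) also holds, then for every $0<\bar\gamma<\infty$,*

$$\inf_{\gamma_1,\dots,\gamma_n\in[0,\bar\gamma]}\ \sup_{\|\beta^*\|\le1}\mathbb E[\mathcal E(\hat\eta_{n+1})]=n^{-\alpha_0+o(1)}\quad\text{as }n\to\infty. \tag{5}$$

The exponent can be evaluated. For $0<\kappa<1$ and $1<x<1/\kappa$, put

$$\psi_\kappa(x)=\frac a\pi\log\frac{x+1}{x-1}+\frac b\pi\log\frac{1+\kappa x}{1-\kappa x},\qquad F_\kappa(\varphi)=\int_0^\varphi\frac{dt}{\sqrt{\cos^2t+\kappa^2\sin^2t}}.$$

**Theorem 4.** *Assume (A3). There is a unique $\kappa\in(0,1)$ with $\min\psi_\kappa=1$. Let $x_L$ be the largest solution of $\psi_\kappa(x)=L$, and define $\varphi_0,\varphi_1\in(0,\pi/2)$ by*

$$a\arctan(\kappa\tan\varphi_0)=b\Big(\frac\pi2-\varphi_0\Big),\qquad \cos^2\varphi_1+\kappa^2\sin^2\varphi_1=\kappa^2x_L^2.$$

*Then*

$$\alpha_0=\frac{F_\kappa(\min\{\varphi_0,\varphi_1\})}{F_\kappa(\pi/2)}. \tag{6}$$

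*Now let $L=1$ and $p=b/(a+b)$. If $a=b$, then $\alpha_0=1/2$. If $a\ne b$, then $\alpha_0$ lies strictly between $1/2$ and $p$. As $a,b\to0$ with $p$ fixed,*

$$\alpha_0\longrightarrow\min\Big\{p,\ \frac2\pi\arcsin\sqrt p\Big\}. \tag{7}$$

**Remark 2.** On a circle, kernels with Fourier coefficients $e^{-2a|\xi|}$ and $e^{-2b|\xi|}$ commute and have exponent $p$ (see Remark 4). The limit (7) amounts to fixing the kernels and lengthening the interval. When $a<b$, the endpoints therefore lower the exponent by an amount that does not vanish in the limit. For $b=3a$, the exponent is $3/4$ on a circle and tends to $2/3$ on long intervals.

**Theorem 5.** *Assume (A3). If $L=1$ and $a\ne b$, there is $\alpha_1<\alpha_0$ such that (3) can hold only when $\omega/(\omega+\nu)\le\alpha_1$. If $L>1$, then (3) fails for all $\delta,\omega,\nu>0$.*

For $L>1$, every iterate vanishes outside $[-1,1]$, so the algorithm cannot estimate a general slope. By Theorem 3 it still predicts at a polynomial rate under (A2), for every slope and however large $L$ is.

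**Remark 3.** Harmonic measure governs analytic continuation from approximate values on a subset; see [4, 8, 15] for sharp estimates. Elliptic integrals describe the eigenvalues of a single kernel of finite width [16]. Here two domains of analyticity interact, since $\|L_K^{1/2}f\|$ controls only the integrals of $f$ against analytic functions. We place both domains in one ring through the correspondence between Legendre and Taylor series, an idea used by Nehari [12]. Our extremal functions are of Faber–Erokhin type [7].

The lower bounds above concern algorithm (2) with bounded step-sizes, and are not minimax bounds over all estimators. We do not decide whether (H$_\alpha$) holds at $\alpha=\alpha_0$.

## 3 Discussions on the Interpolation Assumption

This section relates (H$_\alpha$) to (A1) and to (3). Let $\Pi_\lambda$ be the spectral projection of $\mathscr L$ for $[0,\lambda]$. From now on, $\lesssim$ hides constants that may depend on the kernels and on fixed parameters, but not on the functions or indices that vary. Parts (i) and (ii) below follow a classical argument of real interpolation theory; compare [1, Section 3.5].

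**Theorem 6.** *Let $0<\alpha<1$.*

*(i) Condition (H$_\alpha$) is equivalent to*

$$\|\Pi_\lambda L_C^{1/2}\|_{\mathsf{op}}\lesssim\lambda^{\alpha/2},\qquad\lambda>0. \tag{8}$$

*It is also equivalent to $\sup_{\lambda>0}\lambda^{-\alpha/2}\|\Pi_\lambda L_C^{1/2}\beta\|<\infty$ for every $\beta\in L^2(\mathcal T)$.*

*(ii) If every $\beta^*$ satisfies (A1) with $\theta=\alpha/2$, then (H$_\alpha$) holds. If (H$_\alpha$) holds, then every $\beta^*$ satisfies (A1) for all $0<\theta<\alpha/2$.*

*(iii) Condition (3) implies (H$_\alpha$) with $\alpha=\omega/(\omega+\nu)$.*

**Remark 4.** By (ii), $\alpha(K,C)/2$ is the supremum of the $\theta<1/2$ for which (A1) holds for all slopes. If $L_C$ has infinite rank and $\delta L_C^\nu\preceq L_K\preceq\delta'L_C^\nu$, then $\alpha(K,C)=1/(1+\nu)$. This follows from (iii) and from testing (H$_\alpha$) on the eigenfunctions of $L_C$.

*Proof of Theorem 6.* (i) Condition (H$_\alpha$) can be rewritten as

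$$\|L_C^{1/2}g\|\le M\|g\|^{1-\alpha}\|\mathscr L^{1/2}g\|^\alpha,\qquad g\in L^2(\mathcal T). \tag{9}$$

Applying (9) to $\Pi_\lambda g$ and taking adjoints gives (8). Conversely, assume (8), and let $\|g\|=1$ and $\lambda>\|\mathscr L^{1/2}g\|^2$. Since $\|(I-\Pi_{4^m\lambda})g\|\le2^{-m}$,

$$\|L_C^{1/2}g\|\le\|L_C^{1/2}\Pi_\lambda g\|+\sum_{m\ge0}\|L_C^{1/2}(\Pi_{4^{m+1}\lambda}-\Pi_{4^m\lambda})g\|\lesssim\lambda^{\alpha/2}\Big(1+\sum_{m\ge0}2^{-(1-\alpha)m}\Big).$$

This gives (9). The last equivalence is the uniform boundedness principle.

(ii) If $L_C^{1/2}\beta^*=\mathscr L^{\alpha/2}g$, then $\|\Pi_\lambda L_C^{1/2}\beta^*\|\le\lambda^{\alpha/2}\|g\|$, and (i) applies. Conversely, (8) gives $\Pi_0L_C^{1/2}=0$. Summing over dyadic spectral intervals then gives $\|\mathscr L^{-\theta}L_C^{1/2}\beta^*\|^2\lesssim\|\beta^*\|^2\sum_{m\ge0}2^{(2\theta-\alpha)m}<\infty$.

(iii) The function $x^s$ is operator monotone for $0<s\le1$. So (3) persists, with another $\delta$, when $(\omega,\nu)$ is replaced by $(s\omega,s\nu)$, and we may assume $\omega\le1$. Let $f\in\mathcal H_C$ with $\|f\|=1$. Jensen's inequality for the two spectral measures of $f$ yields

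$$\|L_K^{1/2}f\|^{2\omega}\ge\langle L_K^\omega f,f\rangle\ge\delta\langle L_C^\nu f,f\rangle\ge\delta\|f\|_C^{-2\nu}.$$

This is (H$_\alpha$). $\square$

The gap between (3) and (H$_\alpha$) is not confined to analytic data. For Brownian motion, a kernel that ignores most of the path matches every exponent available from (3).

**Theorem 7.** *Let $\mathcal T=[0,1]$ and $C(s,t)=\min\{s,t\}$. If a Mercer kernel satisfies (3), then $\omega/(\omega+\nu)<2/3$. For each $0<\tau<1$, there are a set $B$ of measure at most $\tau$ and a Mercer kernel vanishing outside $B\times B$ that satisfies (H$_\alpha$) for all $\alpha<2/3$.*

*Proof.* The eigenvalues of $L_C$ are of order $j^{-2}$. By the min-max principle, (3) bounds those of $L_K$ below by a multiple of $j^{-2\nu/\omega}$. They are summable, so $2\nu>\omega$.

For $m\ge1$ and each dyadic interval $Q$ of length $2^{-m}$, take a tent function $h_Q\ge0$ of integral one, supported on a subinterval of $Q$ of length $\tau2^{-m-1}m^{-2}$. Let $B$ be the union of these supports, and put

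$$K(s,t)=\sum_{m\ge1}4^{-m}m^{-6}\sum_{|Q|=2^{-m}}h_Q(s)h_Q(t).$$

The $m$-th term is uniformly $O(m^{-2})$, so $K$ is a Mercer kernel. For $f\in\mathcal H_C$ we have $\|f\|_C=\|f'\|$, and $|f-\langle f,h_Q\rangle|^2\le2^{-m}\int_Q|f'|^2$ on $Q$. Hence, for every $m\ge1$,

$$\|f\|^2\le2^{m+1}m^6\|L_K^{1/2}f\|^2+2\cdot4^{-m}\|f\|_C^2.$$

Choosing $8^{-m}$ comparable to $\|L_K^{1/2}f\|^2/\|f\|_C^2$ gives (H$_\alpha$) for each $\alpha<2/3$. $\square$

## 4 Proofs of the Main Results

We begin with two bounds on the risk. Let $\{\phi_j\}$ be an orthonormal basis of eigenvectors of $\mathscr L$, with eigenvalues $\lambda_j\ge0$. Write

$$r_k=\mathbb E[\mathcal E(\hat\eta_k)],\qquad t_k=\sum_{i=1}^k\gamma_i,\qquad \Phi(t)=\sum_j\lambda_j^2e^{-2t\lambda_j}.$$

**Lemma 1.** *Under (A2),*

$$r_{k+1}\le\|e^{-t_k\mathscr L}L_C^{1/2}\beta^*\|^2+\sum_{i=1}^k\gamma_i^2\,\Phi(t_k-t_i)(cr_i+\sigma^2). \tag{10}$$

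*With or without (A2), if $\gamma_1,\dots,\gamma_n\in[0,\bar\gamma]$, then*

$$r_{n+1}\ge\tfrac14\|\Pi_{1/(2\bar\gamma n)}L_C^{1/2}\beta^*\|^2. \tag{11}$$

*Proof.* Put $d_{k,j}=\langle L_C^{1/2}(\beta_k-\beta^*),\phi_j\rangle$, $\xi=\langle\beta_k-\beta^*,X_k\rangle$ and $\zeta_j=\langle X_k,L_KL_C^{1/2}\phi_j\rangle$. Then $d_{k+1,j}=d_{k,j}-\gamma_k(\xi-\varepsilon_k)\zeta_j$, where $\varepsilon_k$ is the noise in $Y_k$. Conditionally on the first $k-1$ observations,

$$\mathbb E[\xi\zeta_j]=\lambda_jd_{k,j},\qquad\mathbb E\zeta_j^2=\lambda_j^2,\qquad\mathbb E\xi^2=\mathcal E(\hat\eta_k).$$

By (A2) and the Cauchy–Schwarz inequality,

$$\mathbb Ed_{k+1,j}^2\le(1-2\gamma_k\lambda_j)\mathbb Ed_{k,j}^2+\gamma_k^2\lambda_j^2(cr_k+\sigma^2).$$

We use $1-2x\le e^{-2x}$, iterate, and sum over $j$ to get (10).

The same recursion gives $\mathbb Ed_{n+1,j}=d_{1,j}\prod_{k\le n}(1-\gamma_k\lambda_j)$. The product is at least $1/2$ when $\lambda_j\le1/(2\bar\gamma n)$, so Jensen's inequality gives (11). $\square$

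The next lemma concerns the potentials. Put $v_a=1-2u_{a,a}$. The reflection $w\mapsto1/\bar w$ exchanges $E_a$ and $E_a^{-1}$. Hence $v_a$ vanishes on the unit circle, is negative inside it, and is positive outside it. We write $\partial_r$ for the radial derivative.

**Lemma 2.** *(i) The function $u_{a,b}$ depends continuously on $(a,b)$ in the uniform norm.*

*(ii) If $a<b$, then $\partial_rv_b\le\partial_rv_a\le(b/a)\,\partial_rv_b$ on the unit circle.*

*(iii) Let $a\ne b$ and $0\le\alpha\le1$. If*

$$\alpha\,\partial_rv_b\le(1-\alpha)\,\partial_rv_a\quad\text{on the unit circle}, \tag{12}$$

*then $u_{a,b}>\alpha$ there. If the reverse of (12) holds, then $u_{a,b}<\alpha$ there.*

*Proof.* A bounded nonnegative harmonic function on the strip $0<\operatorname{Im}z<a$ with boundary value $1$ on $\operatorname{Im}z=a$ is at least $\operatorname{Im}z/a$. Transporting this fact by $J$ gives

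$$u_{a,b}\ge\min\{1,|\operatorname{Im}J|/a\}\ \text{ for }|w|\le1,\qquad \min\{1-u_{a,b},\,v_b\}\ge\min\{1,|\operatorname{Im}J|/b\}\ \text{ for }|w|\ge1.$$

(i) Let $a\le a'$ and $b'\le b$. The preceding bounds show that

$$0\le u_{a,b}-u_{a',b'}\le\max\{1-a/a',\,1-b'/b\}$$

on $E_a\cup E_{b'}^{-1}$. The maximum principle extends this to $A(a,b')$. Varying one parameter at a time proves (i).

(ii) We have $v_b\le v_a\le(b/a)v_b$ on $E_a^{-1}$, and all three functions vanish on the unit circle. So the inequalities hold in between, and we differentiate at the circle.

(iii) Define $V=\alpha-(1-\alpha)v_a$ for $|w|\le1$, and $V=\alpha-\alpha v_b$ for $|w|\ge1$. This continuous function agrees with $u_{a,b}$ on $E_a\cup E_b^{-1}$. Under (12), its radial derivative has a nonnegative jump across the circle, so $V$ is subharmonic in $A(a,b)$. Thus either $V<u_{a,b}$ throughout the ring, as required, or $V=u_{a,b}$.

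In the second case $(1-\alpha)v_a=\alpha v_b$ near the circle, and hence on $A(d,d)$ with $d=\min\{a,b\}$. Letting $w\to\infty$ along the real axis gives $\alpha=1/2$, so $v_a=v_b$ on $A(d,d)$. But at a finite point of the outer boundary of this ring, one of these functions equals $1$ and the other is smaller. This is a contradiction. Under the reverse of (12), $V$ is superharmonic and the same argument applies. $\square$

From here on we allow complex-valued functions. This changes neither the validity of (H$_\alpha$) nor any operator norm. Write $S_a=\{z:|\operatorname{Im}z|<a\}$.

If $k$ has spectral density $\rho$, its reproducing kernel Hilbert space $\mathcal H_k$ consists of the functions $g(x)=\int h(\xi)e^{ix\xi}d\xi$ with $\|g\|_k^2=\int|h|^2/\rho<\infty$. Under (A3), $\mathcal H_C$ is the restriction of $\mathcal H_{k_2}$ to $\mathcal T$, with the restriction norm; see [13, Theorems 4.21 and 4.51]. Moreover,

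$$\|L_K^{1/2}f\|=\sup\Big\{\Big|\int_{-1}^1qfg\,dx\Big|:\|g\|_{k_1}\le1\Big\}. \tag{13}$$

**Lemma 3.** *Let $k$ have width $a$.*

*(i) Each $g\in\mathcal H_k$ is holomorphic in $S_a$, and $\sup_{S_{a'}}|g|\lesssim\|g\|_k$ for each $a'<a$.*

*(ii) Let $a'>a$. If $g$ is holomorphic in $S_{a'}$ and $|g(z)|\le1+|z|$ there, then $\|e^{-z^2}g\|_k\lesssim1$.*

*Proof.* Part (i) follows from the Cauchy–Schwarz inequality and $\int e^{2a'|\xi|}\rho\,d\xi<\infty$. For (ii), fix $a<a''<a'$. Shifting the contour to $\operatorname{Im}z=\pm a''$ shows that the Fourier transform of $e^{-z^2}g$ is $O(e^{-a''|\xi|})$, uniformly in $g$. Finally, $\int e^{-2a''|\xi|}\rho^{-1}d\xi<\infty$. $\square$

Let $P_j$ be the Legendre polynomials. We use their generating function and Laplace's integral [14, Chapter IV]:

$$\sum_{j\ge0}P_j(x)w^j=(1-2xw+w^2)^{-1/2},\qquad P_j(z)=\frac1\pi\int_0^\pi\big(z+\sqrt{z^2-1}\cos t\big)^jdt.$$

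For $h\in L^2[-1,1]$ and $|w|<1$, define

$$\mathcal Ah(w)=\int_{-1}^1\frac{h(x)\,dx}{\sqrt{1-2xw+w^2}}=\sum_{j\ge0}w^j\int_{-1}^1hP_j\,dx,\qquad \Lambda h=\Big(w\frac d{dw}+\frac12\Big)\mathcal Ah.$$

Since $\int_{-1}^1P_j^2=1/(j+\frac12)$, the map $\Lambda$ sends $\sum c_jP_j$ to $\sum c_jw^j$. In the other direction, define

$$\mathcal BG(z)=\frac1\pi\int_0^\pi G\big(z+\sqrt{z^2-1}\cos t\big)\,dt.$$

This is an average of $G$ over the segment joining the two solutions $w,1/w$ of $J(w)=z$. We also put

$$\Omega_b=\{|w|\le1\}\cup J^{-1}(S_b)=\mathbb C\setminus E_b^{-1},\qquad Z=\{|w|\le1\}\cup J^{-1}([-L,L]).$$

**Lemma 4.** *(i) If $h$ is holomorphic in a convex open set $U\supset[-1,1]$, then $\mathcal Ah$ extends holomorphically to $\{|w|\le1\}\cup J^{-1}(U)$, and $|\mathcal Ah|\le4\sup_U|h|$ there.*

*(ii) If $G$ is holomorphic in $\Omega_b$, then $\mathcal BG$ is holomorphic in $S_b$, $\sup_{S_b}|\mathcal BG|\le\sup_{\Omega_b}|G|$, and $\Lambda\mathcal BG=G$. If $h$ is holomorphic in $S_b$, then $\mathcal B\Lambda h=h$.*

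*(iii) Fix $0<\tau<1$. For bounded holomorphic $h$ on $S_b$,*

$$\max_Z|\Lambda h|\lesssim\|h\|_{L^2[-L,L]}^{1-\tau}\big(\sup\nolimits_{S_b}|h|\big)^\tau.$$

*Proof.* (i) Let $w<1$ be close to $1$, and put $z=J(w)$. Then $1-2xw+w^2=2w(z-x)$ and $z\pm1=(1\pm w)^2/(2w)$. Writing $\int_{-1}^1=\int_{-1}^z-\int_1^z$, we obtain

$$\mathcal Ah(w)=\frac1{2w}\int_0^1\Big[(1+w)\,h\big(z-s(z+1)\big)-(1-w)\,h\big(z-s(z-1)\big)\Big]\frac{ds}{\sqrt s}.$$

By convexity, the right-hand side is holomorphic in $J^{-1}(U)$, so it provides the extension. For $|w|\ge1$ it is bounded by $4\sup_U|h|$. The maximum principle gives the same bound in the disc.

(ii) For $|w|\ge1$ we have $2|\operatorname{Im}J(w)|=|\operatorname{Im}w|(1-|w|^{-2})$. Each point $\zeta$ of the segment from $1/w$ to $w$ satisfies $|\zeta|\le|w|$ and $|\operatorname{Im}\zeta|\le|\operatorname{Im}w|$. So the segment lies in $\Omega_b$ whenever $J(w)\in S_b$, which proves the bound. The integral is even in the square root, and is therefore holomorphic in $z$. By Laplace's integral, $\mathcal B$ sends $\sum c_jw^j$ to $\sum c_jP_j$ on $[-1,1]$. The two identities follow by analytic continuation.

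(iii) Write $N_0=\|h\|_{L^2[-L,L]}$ and $N_1=\sup_{S_b}|h|$. Apply (i) and Cauchy's estimate to $h(L\,\cdot)$. For some fixed $r>1$,

$$\Big|\int_{-1}^1h(Lx)P_j(x)\,dx\Big|\lesssim\min\{N_0,r^{-j}N_1\}\le N_0^{1-\tau}N_1^\tau r^{-\tau j}.$$

Laplace's integral gives $|P_j|\le r^{\tau j/2}$ in a fixed ellipse around $[-1,1]$. Summing the Legendre series, we get $|h|\lesssim N_0^{1-\tau}N_1^\tau$ in a fixed open ellipse $U\supset[-L,L]$. Now apply (i) with this $U$, and Cauchy's estimate on the compact set $Z$. $\square$

The last lemma provides the extremal functions.

**Lemma 5.** *Let $a,b,\tau>0$ and $u=u_{a,b}$. There are $R>1$ and functions $G_N$, $N\ge1$, holomorphic in $\Omega_b$, such that*

$$\big|\,|G_N(w)|-R^{N(1-u(w))}\big|\lesssim R^{\tau N}\qquad\text{for }w\in\Omega_b,\ |w|\ge1, \tag{14}$$

*and, for all bounded holomorphic $g$ on $S_a$,*

$$\Big|\int_{-1}^1(\mathcal BG_N)\,g\,dx\Big|\lesssim R^{\tau N}\sup_{S_a}|g|. \tag{15}$$

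*Proof.* Let $\chi$ map $A(a,b)$ conformally onto an annulus $\{1<|\zeta|<R\}$, with $E_a$ corresponding to the inner boundary. Then $|\chi|=R^{1-u}$. We may take $\tau$ so small that the level curve $\Gamma=\{u=1-\tau\}$ lies in a disc $\{|w|\le r\}$ with $r<1$. This curve is homologous to the unit circle in $A(a,b)$.

Expand $\chi^N=\sum_{j\in\mathbb Z}c_jw^j$ near the unit circle, and put $G_N=\sum_{j\ge0}c_jw^j$. Integration over $\Gamma$ gives $|c_{-j}|\lesssim R^{\tau N}r^j$ for $j\ge1$. Thus $\chi^N-G_N$ extends holomorphically to $|w|>r$, and it is $O(R^{\tau N})$ on $|w|\ge1$. This extends $G_N$ to $\Omega_b$ and proves (14).

Next,

$$\int_{-1}^1(\mathcal BG_N)\,g\,dx=\sum_{j\ge0}c_j\int_{-1}^1gP_j\,dx=\frac1{2\pi i}\oint_{|w|=1}\chi(w)^N\,\mathcal Ag(1/w)\,\frac{dw}w.$$

By Lemma 4(i), $\mathcal Ag(1/w)$ is holomorphic off $E_a$ and bounded by $4\sup_{S_a}|g|$. Moving the contour to $\Gamma$ gives (15). $\square$

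*Proof of Theorem 1.* By (8), $\|\Pi_\lambda L_C^{1/2}\beta^*\|^2\lesssim\lambda^\alpha\|\beta^*\|^2$, and

$$\sum_{\lambda_j\le\lambda}\lambda_j=\operatorname{Tr}\big(L_KL_C^{1/2}\Pi_\lambda L_C^{1/2}\big)\le\operatorname{Tr}(L_K)\,\|\Pi_\lambda L_C^{1/2}\|_{\mathsf{op}}^2\lesssim\lambda^\alpha.$$

If a measure $m$ satisfies $m([0,\lambda])\le\lambda^\alpha$ for all $\lambda>0$, integration by parts gives $\int e^{-t\lambda}dm\le t^{-\alpha}$. Also, $\Phi(0)<\infty$ and $\Phi(t)\le t^{-1}\sum_j\lambda_je^{-t\lambda_j}$. Therefore

$$\|e^{-t\mathscr L}L_C^{1/2}\beta^*\|^2\lesssim t^{-\alpha}\|\beta^*\|^2,\qquad\Phi(t)\lesssim(\gamma_0+t)^{-1-\alpha}. \tag{16}$$

Since $\gamma_i\lambda_j\le1/2$, we have $\gamma_i\lambda_j\le1-e^{-2\gamma_i\lambda_j}$. Telescoping gives $\sum_{i\le k}\gamma_i\lambda_je^{-2\lambda_j(t_k-t_i)}\le1$, and so

$$\sum_{i\le k}\gamma_i^2\Phi(t_k-t_i)\le\gamma_0\operatorname{Tr}\mathscr L\le\frac1{2c}.$$

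As in [3, Lemma 5], induction in (10) now shows that $r_k\le2r_1+\sigma^2/c$ for all $k\le n+1$.

Put $h_i=\gamma_{n+1-i}=\gamma_0e^{-n/i}$ and $s_i=h_1+\dots+h_i$. Since $(x^2e^{-n/x})'\le3ne^{-n/x}$ on $(0,n]$,

$$\gamma_0+s_{i-1}\ge s_i\ge\gamma_0\int_0^ie^{-n/x}dx\ge\frac{\gamma_0i^2}{3n}e^{-n/i}.$$

In particular $t_n\ge\gamma_0n/(3e)$. By (16),

$$h_i^2\,\Phi(s_{i-1})\lesssim n^{-1-\alpha}(n/i)^{2+2\alpha}e^{-(1-\alpha)n/i}\lesssim n^{-1-\alpha}.$$

Summing over $1\le i\le n$ and using (10) and (16) proves the theorem. $\square$

*Proof of Theorem 2.* By Theorem 6(i), there is $\beta^*$ for which $\lambda^{-\alpha}\|\Pi_\lambda L_C^{1/2}\beta^*\|^2$ is unbounded as $\lambda\to0$. The norm is monotone in $\lambda$, so this quantity is also unbounded along $\lambda=1/(2\bar\gamma n)$. Now apply (11). $\square$

*Proof of Theorem 3.* Let $q_0$ be the polynomial that agrees with $q$ on $[-1,1]$.

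*Step 1: (H$_\alpha$) holds for $\alpha<\alpha_0$.* By the minimum principle, $u_{a,b}\ge\alpha_0$ on $Z$. Using Lemma 2(i), choose $a'>a$ and $b'<b$ so that $u'=u_{a',b'}>\alpha$ on $Z$. For $f\in\mathcal H_C$, put $h=q_0e^{-z^2}f$. Lemmas 3(i) and 4(i) give

$$|\mathcal Ah|\lesssim\|f\|_C\quad\text{on }\Omega_{b'}.$$

Fix $a<a''<a'$ and put $d=a'-a''$. For $w\in E_{a'}\setminus\{0\}$ and $z\in S_{a''}$, we have $|J(w)-z|\ge d$ and $|w|^{-1}\le2|J(w)-z|+2|z|+1$. So $g_w(z)=(1-2zw+w^2)^{-1/2}$ is holomorphic in $S_{a''}$, and

$$|g_w(z)|^2=\frac1{2|w|\,|J(w)-z|}\le1+\frac{2|z|+1}{2d}.$$

Lemma 3(ii) gives $\|e^{-z^2}g_w\|_{k_1}\lesssim1$ uniformly in $w$. By (13) and continuity at $w=0$,

$$|\mathcal Ah|\lesssim\|L_K^{1/2}f\|\quad\text{on }E_{a'}.$$

The maximum principle for $\log|\mathcal Ah|$ in $A(a',b')$ now yields

$$|\mathcal Ah(w)|\lesssim\|f\|_C^{1-u'(w)}\|L_K^{1/2}f\|^{u'(w)},\qquad w\in\Omega_{b'}.$$

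Write $H=\|f\|_C^{1-\alpha}\|L_K^{1/2}f\|^\alpha$. Since $\|L_K^{1/2}f\|\lesssim\|f\|_C$, Cauchy's estimate gives $|\Lambda h|\lesssim H$ in a fixed neighborhood of $Z$.

For $z\in\mathcal T$, the segment in the definition of $\mathcal B$ lies in $Z$, and it varies continuously with $z$. Thus $|h|=|\mathcal B\Lambda h|\lesssim H$ on a fixed small ellipse surrounding $\mathcal T$. On that curve $|q_0e^{-z^2}|$ is bounded below. The maximum principle gives $\max_{\mathcal T}|f|\lesssim H$, which proves (H$_\alpha$).

*Step 2: extremal functions.* Let $\alpha_0<\alpha<1$. We claim that for every sufficiently small $s>0$ there is $f\in\mathcal H_C$ with

$$\|f\|_C\le1,\qquad\|L_K^{1/2}f\|\le s,\qquad\|f\|\ge s^\alpha. \tag{17}$$

Choose $a'<a$ and $b'>b$ so that the minimum $\alpha'$ in (4), taken for $u_{a',b'}$, is less than $\alpha$. Choose $0<\tau<1-\alpha'$ with $(\alpha'+\tau)/(1-\tau)<\alpha$. Apply Lemma 5 to $(a',b',\tau)$, and put $f_N=e^{-z^2}\mathcal BG_N$.

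By (14) and the maximum principle, $|G_N|\lesssim R^N$ on $\Omega_{b'}$. Lemmas 4(ii) and 3(ii) give $\|f_N\|_C\lesssim R^N$. If $\|g\|_{k_1}\le1$, then $q_0e^{-z^2}g$ is uniformly bounded on $S_{a'}$. So (13) and (15) give $\|L_K^{1/2}f_N\|\lesssim R^{\tau N}$. Finally, (14) and Lemma 4(iii) give, for large $N$,

$$R^{(1-\alpha')N}\lesssim\max_Z|G_N|\lesssim\|f_N\|^{1-\tau}R^{\tau N}.$$

Hence $\|f_N\|\gtrsim R^{(1-\alpha'-\tau)N}$. A fixed small multiple $f$ of $R^{-N}f_N$ therefore satisfies

$$\|f\|_C\le1,\qquad\|L_K^{1/2}f\|\le R^{-(1-\tau)N},\qquad\|f\|\gtrsim R^{-(\alpha'+\tau)N}.$$

Taking the least $N$ with $R^{-(1-\tau)N}\le s$ proves (17). Since $\alpha>\alpha_0$ was arbitrary, Steps 1 and 2 show that $\alpha(K,C)=\alpha_0$.

*Step 3: the risk.* The upper bound in (5) follows from Theorem 1 with $\gamma_0\le\bar\gamma$. For the lower bound, fix $\tau>0$. Since $\alpha_0<1$, we can choose $\alpha_-<\alpha_0<\alpha_+$, arbitrarily close to $\alpha_0$, with $\tau+\alpha_->(1+\tau)\alpha_+$.

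For small $\lambda$, put $s=\lambda^{(1+\tau)/2}$. Take $f=L_C^{1/2}g$ as in (17) with exponent $\alpha_+$, where $\|g\|\le1$. The vector $g'=(I-\Pi_\lambda)g$ satisfies $\|\mathscr L^{1/2}g'\|\le s$ and $\|g'\|\le\lambda^{\tau/2}$. By (9) with exponent $\alpha_-$,

$$\|L_C^{1/2}g'\|\lesssim\lambda^{(\tau+\alpha_-)/2}=o(s^{\alpha_+}).$$

Consequently $\|\Pi_\lambda L_C^{1/2}\|_{\mathsf{op}}^2\ge\frac14\lambda^{(1+\tau)\alpha_+}$ for all small $\lambda$. We insert this in (11), and then let $\alpha_+\downarrow\alpha_0$ and $\tau\downarrow0$. $\square$

*Proof of Theorem 4.* The map $J$ sends the upper half of $A(a,b)$ conformally onto the slit strip

$$\Sigma=\{-a<\operatorname{Im}z<b\}\setminus\big((-\infty,-1]\cup[1,\infty)\big).$$

We regard $u=u_{a,b}$ as a function on $\Sigma$. It equals $1$ on the bottom line and $0$ on the top line. Since $u_{a,b}(\bar w)=u_{a,b}(w)$, its normal derivative vanishes on both sides of the slits. By symmetry, $\alpha_0$ is its minimum over $[0,1]$ and the upper side of $[1,L]$.

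Choose a conformal map $z(\zeta)$ from the upper half-plane onto $\Sigma$ that commutes with reflection in the imaginary axis. Normalize it so that the bottom line corresponds to $(-1,1)$. The top line then corresponds to the real $\zeta$ with $|\zeta|>1/\kappa$, for some $0<\kappa<1$. The bounded harmonic function $\operatorname{Im}z$ is determined by its boundary values $-a,0,b$. Hence

$$z(\zeta)=-ia+\frac a\pi\log\frac{1+\zeta}{1-\zeta}+\frac b\pi\log\frac{1+\kappa\zeta}{1-\kappa\zeta}.$$

On $(1,1/\kappa)$ this equals $\psi_\kappa$ and traces the right slit, lower side first. Thus $\min\psi_\kappa=1$. This minimum is strictly increasing in $\kappa$, which gives uniqueness.

The integral $W(\zeta)=\int_0^\zeta[(1-t^2)(1-\kappa^2t^2)]^{-1/2}dt$ maps the upper half-plane onto a rectangle of height $F_\kappa(\pi/2)$. The slits become its vertical sides, so $u=1-\operatorname{Im}W/F_\kappa(\pi/2)$. For $\zeta=x\in(1,1/\kappa)$, substitute $\kappa^2x^2=\cos^2\varphi+\kappa^2\sin^2\varphi$. For $\zeta=iy$, substitute $\kappa y=\cot\varphi$. In both cases

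$$u=F_\kappa(\varphi)/F_\kappa(\pi/2).$$

The point $z=0$ corresponds to $\varphi_0$. Along the upper side of the slit $u$ decreases, and $z=L$ corresponds to $\varphi_1$.

To obtain (6), it remains to show that $u$ is monotone on $[0,1]$. If $a=b$, then $u=1/2$ there. Let $a\ne b$. The variable $Q=(1-\kappa^2\zeta^2)/(1-\zeta^2)$ maps the right half of $\Sigma$ onto the upper half-plane, and

$$\Big(\frac{dz}{dW}\Big)^2=\frac4{\pi^2}\,\frac{(aQ+b\kappa)^2}{Q},\qquad\Big(\frac{dz}{dQ}\Big)^2=\frac{(aQ+b\kappa)^2}{\pi^2Q^2(Q-1)(Q-\kappa^2)}.$$

Where the horizontal derivative of $u$ vanishes, $dz/dW$ is real. This forces $|Q|=r$ with $r=b\kappa/a$. On the arc $Q=re^{it}$, $0<t<\pi$,

$$\Big(\frac{dz}{dt}\Big)^2=-\frac{2a^2r(1+\cos t)}{\pi^2\,(Q+\kappa^2/Q-1-\kappa^2)}.$$

This is never real, because $r\ne\kappa$. So $\operatorname{Im}z$ is strictly monotone along the arc. As $t\to\pi$ the arc tends to the tip $z=1$, and hence it does not meet $(0,1)$. This proves the monotonicity, and (6) follows.

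Now let $L=1$. If $a<b$, Lemma 2(ii) gives (12) for $\alpha=1/2$ and its reverse for $\alpha=p$. Lemma 2(iii) then gives $1/2<u_{a,b}<p$ on the unit circle. If $a>b$, the same argument gives $p<u_{a,b}<1/2$.

Finally, $\psi_\kappa'(x_1)=0$ gives $\tan^2\varphi_1=b/(a\kappa)$. As $a,b\to0$ with $p$ fixed, the equation $\min\psi_\kappa=1$ forces $\kappa\to1$. Then $\varphi_0\to\pi p/2$, $\varphi_1\to\arcsin\sqrt p$, and $F_\kappa(\varphi)\to\varphi$ uniformly. This proves (7). $\square$

*Proof of Theorem 5.* The operator $L_C$ is injective, because the spectral density of $k_2$ is positive. If $L>1$, then $L_K$ annihilates every function supported outside $[-1,1]$, so (3) fails.

Let $L=1$ and assume (3). We show that (12) holds with $\alpha=\omega/(\omega+\nu)$. As in Theorem 6(iii), we may scale $(\omega,\nu)$ down. So we assume that $\omega,\nu<1$ and that the connected set $\{v_a<\omega\}$ lies in $\Omega_b$. By Douglas' lemma [6], (3) places the range of $L_C^{\nu/2}$ inside that of $L_K^{\omega/2}$, and

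$$\|L_K^{-\omega/2}f\|\lesssim\|L_C^{-\nu/2}f\|\le\|f\|^{1-\nu}\|f\|_C^\nu,\qquad f\in\mathcal H_C. \tag{18}$$

Write $\tilde\Lambda g=\Lambda(e^{z^2}g)$, and define $\mathcal H_K$ in the same way as $\mathcal H_C$. For $g\in\mathcal H_K$, we have $|\tilde\Lambda g|\lesssim\|g\|$ on compact subsets of the open unit disc. Lemmas 3(i) and 4(i), applied with bounded sets $U$, give $|\tilde\Lambda g|\lesssim\|g\|_K$ on compact subsets of $\Omega_a$.

Fix $0<\tau<\omega/2$, and apply the maximum principle to $\log|\tilde\Lambda g|$ between the level curves $v_a=-\tau$ and $v_a=1-\tau$. Since $\|g\|\lesssim\|g\|_K$, we get

$$|\tilde\Lambda g|\lesssim\|g\|^{1-\omega+\tau}\|g\|_K^{\omega-\tau}\quad\text{on }\{v_a\le\omega-2\tau\}.$$

Decompose $f\in\mathcal H_C$ as $\sum_{m\ge0}g_m$, where $g_m$ is its spectral component for $L_K/\|L_K\|_{\mathsf{op}}$ in $(4^{-m-1},4^{-m}]$. Then $\|g_m\|\lesssim2^{-\omega m}\|L_K^{-\omega/2}f\|$ and $\|g_m\|_K\lesssim2^m\|g_m\|$. Hence $|\tilde\Lambda g_m|\lesssim2^{-\tau m}\|L_K^{-\omega/2}f\|$ on $\{v_a\le\omega-2\tau\}$. The sum of these functions equals $\tilde\Lambda f$ in the unit disc, and so it continues $\tilde\Lambda f$ analytically. Together with (18), this gives, for each fixed $w$ with $v_a(w)<\omega$,

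$$|\tilde\Lambda f(w)|\lesssim\|f\|^{1-\nu}\|f\|_C^\nu. \tag{19}$$

Apply Lemma 5 with both widths equal to some $b'>b$ and with $\tau=1/4$, and put $f_N=e^{-z^2}\mathcal BG_N$. Since $u_{b',b'}=1/2$ on the unit circle, (14) gives $|G_N|\lesssim R^{N/2}$ in the closed unit disc. Thus $\|f_N\|\lesssim R^{N/2}$, while $\|f_N\|_C\lesssim R^N$ as before, and $\tilde\Lambda f_N=G_N$. For $|w|>1$ with $v_a(w)<\omega$, (14) and (19) yield

$$R^{N(1+v_{b'}(w))/2}\lesssim R^{N(1+\nu)/2}.$$

Letting $N\to\infty$ and then $b'\downarrow b$, we conclude that $v_b(w)\le\nu$.

The same implication holds for $(s\omega,s\nu)$, for every $0<s\le1$. Therefore $\omega v_b\le\nu v_a$ just outside the unit circle, and differentiation gives (12) with $\alpha=\omega/(\omega+\nu)$.

Let $\alpha_1$ be the supremum of $\omega/(\omega+\nu)$ over all instances of (3). If there is no instance, there is nothing to prove. Otherwise (12) passes to the limit and holds for $\alpha_1$. Since $a\ne b$, Lemma 2(iii) gives $u_{a,b}>\alpha_1$ on the unit circle, that is, $\alpha_0>\alpha_1$. $\square$
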